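\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{A Short Convergence Proof for Inexact PDHG}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prakhya and Wang proved that the primal-dual hybrid gradient (PDHG) method
keeps its $\mathcal{O}(1/t)$ ergodic rate, and converges to a saddle point,
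when its proximal steps are solved only to a relative tolerance. We give a
short, self-contained proof with the same constants. It rests on one
observation: the slack in the one-step gap inequality, as a function of the
comparison point, is a sum of three functions that the new iterate nearly
minimizes. It therefore suffices to evaluate the slack at the new iterate,
where the gap is zero. The proof uses no monotone operator, no three-point
identity and no three-point descent lemma. A separate short argument shows
that the iterates still converge when the relative tolerances equal $1$, a
case that the original theorem excludes.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\X$ and $\Y$ be Euclidean spaces and let $A:\X\to\Y$ be linear. This note
concerns the problem
\begin{equation}\label{prob:saddle}\tag{P-Saddle-Point}
  \min_{x\in\X}\max_{y\in\Y}\ \Lag(x,y):=\ip{Ax}{y}+f(x)+g(x)-h^*(y),
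\end{equation}
in which $f$, $g$ and $h$ are convex and $f$ is smooth. Given step sizes
$\tau,\sigma>0$ and any starting point, the inexact PDHG method computes
\begin{equation}\label{alg:pdhg}\tag{Inexact PDHG}
\begin{aligned}
  x_{t+1}&=\prox^{(\epsilon_t)}_{\tau g}
     \big(x_t-\tau\nabla f(x_t)-\tau A^\top y_t\big),\\
  y_{t+1}&=\prox^{(\delta_t)}_{\sigma h^*}
     \big(y_t+\sigma A(2x_{t+1}-x_t)\big),
\end{aligned}
\end{equation}
where the superscripts are the precisions of the two proximal steps.

With semidefinite programming in view, Prakhya and Wang~\cite{PW} let
$\epsilon_t+\delta_t$ be a weighted sum of the squared primal and dual step
lengths. Their main theorem \cite[Theorem~1]{PW} bounds the accumulated
primal-dual gap and gives an $\mathcal{O}(1/t)$ rate. From it they derive
convergence of the iterates \cite[Theorem~2]{PW}. We prove both results in
full, as Theorems~\ref{thm:rate} and~\ref{thm:iterates}.

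The usual proofs assemble a one-step inequality from the optimality conditions,
carrying an arbitrary comparison point $z$ through several identities. We start
from the inequality and ask which $z$ is the worst. Up to the permitted errors
it is the new iterate, and at that point there is nothing to compute.

\medskip\noindent\textbf{Organization}:
Section~\ref{sec:related} compares the argument with earlier proofs, and
Section~\ref{sec:prelim} collects definitions. Section~\ref{sec:main} contains
the convergence analysis. Section~\ref{sec:application} recovers the count of
inner iterations given in~\cite{PW}.

\section{Related Works}\label{sec:related}

\subsection{Proofs for Exact PDHG}

Chambolle and Pock~\cite{CP11} proved the ergodic rate for $f=0$.
Condat~\cite{Condat} and V\~u~\cite{Vu} added the smooth term, and the rate in
that setting is in~\cite{CP16}. He and Yuan~\cite{HY} recognized PDHG as a
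preconditioned proximal point method. The quadratic form $Q$ below is their
metric, and the error-free case of our Lemma~\ref{lem:step} is known
\cite[Lemma~1]{CP16}. Our contribution to that lemma is its derivation.

The shortest earlier proof we know is that of Lu and Yang~\cite{LY}.
Valkonen~\cite{Valkonen} gives a Bregman version of the same argument, and Dai
and Yan \cite[Section~5.1.1]{DY} a recent variant. This route reaches the
one-step inequality in three stages:
\begin{enumerate}
\item[(i)] rewrite the updates as a preconditioned inclusion for the saddle
  operator;
\item[(ii)] bound the gap by a pairing with that operator, using a three-point
  descent inequality for $f$;
\item[(iii)] turn the pairing into squared distances by the three-point
  identity.
\end{enumerate}
Our derivation has a single calculation, a comparison of linear coefficients
that involves the same arithmetic as~(i). Stages (ii) and (iii) are replaced by
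evaluating a function at one point. The saving over~\cite{LY} is modest, since
that proof is already very short, but the proximal errors are covered with no
additional step.

\subsection{Inexact Primal-Dual Methods}

Relative error criteria for proximal methods go back to Solodov and
Svaiter~\cite{SS}; versions for PDHG appear in \cite{JCWH,ALN}. The inexact
result of Lu and Yang \cite[Theorem~3]{LY} concerns additive errors on a bounded
domain, which is a different model from the one here. We use the type-2 errors
studied by Rasch and Chambolle~\cite{RC}, to whom the parameters $\beta,\kappa$
and the weights in~\eqref{eq:young} are also due.

The proof in~\cite{PW} adapts that of~\cite{RC}. It uses a three-point descent
lemma, two three-point identities, two regroupings of the coupling terms and two
applications of Young's inequality. Of these we keep one application of Young's
inequality. The passage to convergence of the iterates is, here as
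in~\cite{PW}, the classical quasi-Fej\'er argument (see~\cite{Combettes}).

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Notation and terminology:}\quad
We write $z=(x,y)$, $z_t=(x_t,y_t)$ and
$\Delta z_t=(\Delta x_t,\Delta y_t)=z_{t+1}-z_t$. The operator norm of $A$ is
$\norm{A}$, and $h^*$ is the Fenchel conjugate of $h$.

\subsection{Convex Analysis Preliminaries}

For $\epsilon\ge0$, a point $u$ is an \emph{$\epsilon$-minimizer} of a proper
function $\phi$ if $\phi(u)\le\phi(x)+\epsilon$ for all $x$. Such a point lies
in $\dom\phi$.

\begin{definition}[Inexact Proximal Point \cite{RC}]\label{def:prox}
We write $u=\prox^{(\epsilon)}_{\tau g}(v)$ if $p:=(v-u)/\tau$ belongs to
$\partial_\epsilon g(u)$, that is, if $u$ is an $\epsilon$-minimizer of
$g-\ip{p}{\cdot}$.
\end{definition}

Smoothness has the same form. Let $f$ be convex with $L$-Lipschitz gradient.
The function $f-\ip{\nabla f(v)}{\cdot}$ is minimized at $v$, and its gradient
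has norm at most $Lr$ at distance $r$ from $v$. Integrating along a segment
shows that
\begin{equation}\label{eq:smooth}
  \text{every $u$ is an $\tfrac L2\norm{u-v}^2$-minimizer of }
  f-\ip{\nabla f(v)}{\cdot}.
\end{equation}
Reading a gradient at one point as an $\epsilon$-subgradient at another is a
standard device; see \cite[Chapter~XI]{HUL}.

\subsection{Saddle-Point Problem}

Let $\Z:=\dom g\times\dom h^*$. The gap of $w=(u,v)\in\X\times\Y$ relative to
$z\in\Z$ is
\[
  \G(w,z):=\Lag(u,y)-\Lag(x,v).
\]
As a function of $w$, this is $g(u)+h^*(v)$ plus a continuous function. It is
therefore finite exactly on $\Z$, and lower semicontinuous when $g$ is closed.
For $w,z\in\Z$ we have $\G(w,z)=-\G(z,w)$, and in particular $\G(z,z)=0$. A
point $z^\star\in\Z$ is a saddle point if and only if $\G(z,z^\star)\ge0$ for
all $z\in\Z$.

\section{Inexact PDHG}\label{sec:main}

Fix $\beta>0$, put $\gamma:=\sigma\norm{A}+\beta$, and suppose as in~\cite{PW}
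that
\begin{equation}\label{eq:steps}
  \kappa:=1-\tau L-\tau\beta\norm{A}-\tau\sigma\norm{A}^2
  =1-\tau L-\tau\gamma\norm{A}>0.
\end{equation}
Abbreviate
\[
  a_t:=\kappa\,\frac{\norm{\Delta x_t}^2}{2\tau},\qquad
  b_t:=\frac{\beta}{\gamma}\,\frac{\norm{\Delta y_t}^2}{2\sigma},\qquad
  e_t:=\epsilon_t+\delta_t .
\]
The error tolerance schedule, with parameters $0\le\rho_1,\rho_2<1$, is
\begin{equation}\label{eq:schedule}
  \sum_{i=0}^t e_i\le\sum_{i=0}^t(\rho_1a_i+\rho_2b_i)
  \qquad\text{for all }t\ge0.
\end{equation}
The schedule of~\cite{PW} is the case of equality. The following assumption is
in force throughout.

\begin{assumption}\label{ass:convex}
The functions $g$ and $h$ are closed, convex and proper. The function
$f:\X\to\R$ is convex, and $\nabla f$ is $L$-Lipschitz.
\end{assumption}

We measure distances with
\[
  Q(z):=\frac{\norm{x}^2}{2\tau}+\frac{\norm{y}^2}{2\sigma}-\ip{Ax}{y},
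  \qquad \Phi_t(z):=Q(z-z_t).
\]
The first result needs neither \eqref{eq:steps} nor \eqref{eq:schedule}.

\begin{lemma}\label{lem:step}
For every $t\ge0$ and $z\in\Z$, the iterates of \eqref{alg:pdhg} satisfy
\[
  \Phi_t(z)-\Phi_{t+1}(z)-\G(z_{t+1},z)
  \ \ge\ Q(\Delta z_t)-\tfrac L2\norm{\Delta x_t}^2-e_t .
\]
\end{lemma}

\begin{proof}
Call the left side $\psi(z)$. The vectors that Definition~\ref{def:prox}
attaches to the two updates are
\[
  p=-\frac{\Delta x_t}{\tau}-\nabla f(x_t)-A^\top y_t,\qquad
  q=-\frac{\Delta y_t}{\sigma}+A(2x_{t+1}-x_t).
\]
The difference $\Phi_t-\Phi_{t+1}$ is affine, with gradient
$\nabla Q(\Delta z_t)$. Hence $\psi(z)$ is $f(x)+g(x)+h^*(y)$ plus an affine
function with gradient
\[
  \begin{pmatrix}\Delta x_t/\tau-A^\top\Delta y_t\\
                 \Delta y_t/\sigma-A\Delta x_t\end{pmatrix}
  +\begin{pmatrix}A^\top y_{t+1}\\-Ax_{t+1}\end{pmatrix}
  =-\begin{pmatrix}\nabla f(x_t)+p\\ q\end{pmatrix}.
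\]
In other words,
\[
  \psi(z)=\big[f(x)-\ip{\nabla f(x_t)}{x}\big]+\big[g(x)-\ip{p}{x}\big]
          +\big[h^*(y)-\ip{q}{y}\big]+\text{const}.
\]
By \eqref{eq:smooth} and Definition~\ref{def:prox}, the point $z_{t+1}$
minimizes the three brackets to within $\frac L2\norm{\Delta x_t}^2$,
$\epsilon_t$ and $\delta_t$, respectively. Finally,
$\psi(z_{t+1})=Q(\Delta z_t)$, because $\Phi_{t+1}$ and $\G(z_{t+1},\cdot)$ both
vanish at $z_{t+1}$.
\end{proof}

Summing the lemma gives the main theorem.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:steps}. For arbitrary errors, every $t\ge0$ and every
$z\in\Z$,
\begin{equation}\label{eq:main}
  \sum_{i=0}^t\G(z_{i+1},z)+\Phi_{t+1}(z)
  \le\Phi_0(z)-\sum_{i=0}^t(a_i+b_i)+\sum_{i=0}^t e_i,
\end{equation}
and $\Phi_{t+1}(z)\ge0$. In particular, under the schedule \eqref{eq:schedule},
\begin{equation}\label{eq:rate}
  \frac1{t+1}\sum_{i=0}^t\G(z_{i+1},z)\le\frac{\Phi_0(z)}{t+1}.
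\end{equation}
\end{theorem}

\begin{proof}
Young's inequality
$\ip{Ax}{y}\le\frac{\norm{A}}2\big(\gamma\norm{x}^2+\norm{y}^2/\gamma\big)$
gives
\begin{equation}\label{eq:young}
  Q(z)-\tfrac L2\norm{x}^2\ge
  \kappa\,\frac{\norm{x}^2}{2\tau}
  +\frac\beta\gamma\,\frac{\norm{y}^2}{2\sigma}
  \qquad\text{for all }z\in\X\times\Y.
\end{equation}
So $Q$ is positive definite, and the right side of Lemma~\ref{lem:step} at step
$i$ is at least $a_i+b_i-e_i$. Sum over $i=0,\dots,t$.
\end{proof}

For a saddle point $z=z^\star$, dropping $\Phi_{t+1}(z^\star)$ from
\eqref{eq:main} gives the first assertion of \cite[Theorem~1]{PW}, and
\eqref{eq:rate} is the second. The constant is the same, since
\[
  \Phi_0(z^\star)=\frac{\norm{x^\star-x_0}^2}{2\tau}
  +\frac{\norm{y^\star-y_0}^2}{2\sigma}+\ip{A(x_0-x^\star)}{y^\star-y_0}.
\]
The next statement contains \cite[Corollaries~1 and~2]{PW}.

\begin{corollary}\label{cor:sums}
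Assume \eqref{eq:steps} and \eqref{eq:schedule}, and let $z^\star$ be a saddle
point. Then
\[
  (1-\rho_1)\sum_{t=0}^\infty a_t+(1-\rho_2)\sum_{t=0}^\infty b_t
  \le\Phi_0(z^\star),\qquad
  \sum_{t=0}^\infty e_t\le
  \Big(\frac{\rho_1}{1-\rho_1}+\frac{\rho_2}{1-\rho_2}\Big)\Phi_0(z^\star).
\]
Moreover, $(z_t)$ is bounded and $\Delta z_t\to0$.
\end{corollary}

\begin{proof}
At $z=z^\star$ the gaps in \eqref{eq:main} are nonnegative, so
\[
  Q(z^\star-z_{t+1})+\sum_{i=0}^t\big((1-\rho_1)a_i+(1-\rho_2)b_i\big)
  \le\Phi_0(z^\star).
\]
As $Q$ is positive definite, this gives boundedness, the first estimate and
$\Delta z_t\to0$. The second estimate follows from the first and
\eqref{eq:schedule}.
\end{proof}

\begin{theorem}\label{thm:iterates}
Assume \eqref{eq:steps} and \eqref{eq:schedule}. If \eqref{prob:saddle} has a
saddle point, then $(z_t)$ converges to a saddle point.
\end{theorem}

\begin{proof}
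By Corollary~\ref{cor:sums}, $(z_t)$ is bounded, $\Delta z_t\to0$ and
$\sum_te_t<\infty$. By Lemma~\ref{lem:step} and \eqref{eq:young},
\begin{equation}\label{eq:fejer}
  \G(z_{t+1},z)\le\Phi_t(z)-\Phi_{t+1}(z)+e_t\qquad\text{for all }z\in\Z.
\end{equation}
Choose a subsequence along which $z_t$, and hence also $z_{t+1}$, tends to a
point $z^\infty$. Along it the right side of \eqref{eq:fejer} tends to $0$. Lower
semicontinuity gives $\G(z^\infty,z)\le0$ for all $z\in\Z$, so $z^\infty$ lies
in $\Z$ and is a saddle point. Now \eqref{eq:fejer} with $z=z^\infty$ shows that
$Q(z^\infty-z_t)+\sum_{i\ge t}e_i$ is nonincreasing. It tends to $0$ along the
subsequence, and therefore along the whole sequence. Thus $z_t\to z^\infty$.
\end{proof}

This completes the proof of the two theorems of~\cite{PW}. We add an extension.
Equality in \eqref{eq:schedule} for all $t$ means that
$e_t=\rho_1a_t+\rho_2b_t$. By \eqref{eq:young}, this implies
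\begin{equation}\label{eq:critical}
  e_t\le Q(\Delta z_t)-\tfrac L2\norm{\Delta x_t}^2
  \qquad\text{for all }t\ge0,
\end{equation}
even for $\rho_1=\rho_2=1$, where Corollary~\ref{cor:sums} gives no control of
the steps. Condition \eqref{eq:critical} is nevertheless enough. The proof tests
two steps of the iteration against each other, an idea from nonlinear semigroup
theory \cite{CL,Kobayashi}.

\begin{theorem}\label{thm:critical}
In place of \eqref{eq:steps} and \eqref{eq:schedule}, assume
$\tau\sigma\norm{A}^2<1$ and \eqref{eq:critical}. Then \eqref{eq:rate} holds. If
a saddle point exists, then $(z_t)$ converges to a saddle point.
\end{theorem}

\begin{proof}
The condition $\tau\sigma\norm{A}^2<1$ makes $Q$ positive definite, and
Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:clean}
  \G(z_{t+1},z)\le Q(z-z_t)-Q(z-z_{t+1})\qquad\text{for all }z\in\Z.
\end{equation}
Summing yields \eqref{eq:rate}. Taking $z$ to be a saddle point shows that
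$(z_t)$ is bounded. Hence $c_k:=\limsup_tQ(z_{t+k}-z_t)$ is a bounded sequence,
with $c_0=0$.

For $k\ge1$, add \eqref{eq:clean} at step $t$ with $z=z_{t+k+1}$ to
\eqref{eq:clean} at step $t+k$ with $z=z_{t+1}$. The two gaps cancel, leaving
\[
  2Q(z_{t+k+1}-z_{t+1})\le Q(z_{t+k+1}-z_t)+Q(z_{t+k}-z_{t+1}).
\]
Thus $2c_k\le c_{k+1}+c_{k-1}$, and so $c_k\ge kc_1$ for all $k$. Boundedness
forces $c_1=0$, that is, $\Delta z_t\to0$. The proof of
Theorem~\ref{thm:iterates} now applies, with \eqref{eq:clean} in place of
\eqref{eq:fejer} and $0$ in place of $e_t$.
\end{proof}

\section{Application to Inexact Projections}\label{sec:application}

Let $g$ be the indicator function of a nonempty compact convex set
$\mathcal{H}$, such as a spectrahedron, and let the dual step be exact. The
primal step approximately projects $v_t:=x_t-\tau\nabla f(x_t)-\tau A^\top y_t$
onto $\mathcal{H}$. Assume \eqref{eq:steps} and fix $0<\rho_1<1$. By
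Definition~\ref{def:prox}, a point $x_{t+1}\in\mathcal{H}$ has precision
$\epsilon_t=\rho_1a_t$ exactly when its Frank-Wolfe gap satisfies
\begin{equation}\label{eq:fw}
  \max_{s\in\mathcal{H}}\ip{x_{t+1}-v_t}{x_{t+1}-s}
  \le\frac{\rho_1\kappa}{2}\norm{\Delta x_t}^2 .
\end{equation}
Theorems~\ref{thm:rate} and~\ref{thm:iterates} therefore cover any inner solver
stopped by this test. As in \cite[Theorem~4]{PW}, the count below takes the
decay of the steps and the rate of the inner solver as hypotheses.

\begin{corollary}\label{cor:inner}
Suppose that $\norm{\Delta x_t}^2=C/(t+1)^\alpha$ with $C>0$ and $\alpha>1$.
Suppose also that in every outer step the inner solver meets a tolerance $\eta$
on the Frank-Wolfe gap within $N(\eta)$ iterations, where $N$ is nonincreasing.
For $0<\varepsilon\le C$, reaching $\norm{\Delta x_t}^2\le\varepsilon$ takes at
most
\[
  2(C/\varepsilon)^{1/\alpha}\,N\big(2^{-\alpha-1}\rho_1\kappa\,\varepsilon\big)
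\]
inner iterations in total. This is
$\mathcal{O}(\varepsilon^{-1/\alpha}\log(1/\varepsilon))$ if
$N(\eta)=\mathcal{O}(\log(1/\eta))$, and
$\mathcal{O}(\varepsilon^{-1-1/\alpha})$ if $N(\eta)=\mathcal{O}(1/\eta)$.
\end{corollary}

\begin{proof}
The number of outer steps is
$\lceil(C/\varepsilon)^{1/\alpha}\rceil\le2(C/\varepsilon)^{1/\alpha}$. Each of
them has $\norm{\Delta x_t}^2\ge2^{-\alpha}\varepsilon$, so its tolerance in
\eqref{eq:fw} is at least $2^{-\alpha-1}\rho_1\kappa\varepsilon$.
\end{proof}

\section{Conclusion}

A step of inexact PDHG nearly minimizes the slack in its own gap inequality.
This fact, one use of Young's inequality and a telescoping sum prove the main
theorem of Prakhya and Wang with its original constants. The same one-step
inequality gives convergence of the iterates, including at the boundary values
$\rho_1=\rho_2=1$ of their schedule.

\end{document}
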